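# Circuit Expressions of Barely Superlogarithmic Kolmogorov Complexity Can Have Exponentially Dense Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balcázar, Buhrman and Hermo related the learnability of Kolmogorov-easy circuit expressions to the polynomial-time Turing degrees of thin tally sets. We determine how thin a set in the degree of such a concept can be. For logarithmic complexity, and with the help of an NP oracle, $O(\log\log n)$ words up to length $n$ always suffice, and this is optimal. For every complexity bound $\omega(\log n)$ and every fixed auxiliary oracle, we construct a concept all of whose equivalent sets have $2^{n^{\Omega(1)}}$ words up to length $n$. This holds at all large lengths for deterministic, randomized and quantum reductions, and at infinitely many lengths for strong nondeterministic ones. The proof rests on a cube-root query trade-off that is tight up to polylogarithmic factors. For concepts learnable from membership queries, under well-behaved bounds between logarithmic and polylogarithmic, we find the optimal density and decide exactly when an upper bound on density characterizes learnability.

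## 1. Introduction

This paper studies the limits of a connection between learning via queries and polynomial-time degrees. The circuits of a set can be produced from membership queries exactly when the set is Turing equivalent to a tally set [5]. Balcázar, Buhrman and Hermo [7] refined this fact for circuit expressions that are generated quickly from short seeds. They proved that seeds of length $O(\log n)$ can always be learned with the help of an NP oracle. These seeds can be learned without the oracle exactly when the concept is equivalent to a doubly tally set. For $i\ge1$, advice of length $O(\log^{i+1}n)$ corresponds to reducibility to a tally set with $O(\log^i n)$ words up to length $n$, and learnable seeds of that length correspond to equivalence with such a set.

Later work showed that the NP oracle can be removed if and only if NE search problems are solvable in time $2^{O(n)}$ [6], and examined the inner structure of logarithmic advice [8]. It is easy to see that longer seeds cannot always be learned, because they can hide a single word among superpolynomially many candidates [4]. But a concept that hides single words is itself very thin. This leaves open whether short seeds always guarantee a thin set in the degree of the concept.

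We show that the guarantee fails as badly as possible, as soon as the seeds are longer than logarithmic. For every bound $\omega(\log n)$, there is a concept with seeds within that bound such that every set equivalent to it is exponentially dense. The reductions may be randomized or quantum, and may use any oracle fixed in advance. For strong nondeterministic reductions we obtain the same density at infinitely many lengths. No unproved hypothesis is used. In contrast, every concept with logarithmic seeds is equivalent, relative to SAT, to a tally set with $O(\log\log n)$ words up to length $n$.

The closest earlier work compares reducibility with equivalence to sparse sets [15, 3, 13]. The strongest result we know is that of Gavaldà and Watanabe [13], who construct a set $B\in\mathrm{P/poly}$ that reduces to no sparse set in $\mathrm{NP}^B\cap\mathrm{coNP}^B$. Our theorem lowers the advice in that statement from polynomial to any $\omega(\log n)$, and raises the density from superpolynomial to exponential. The density is optimal, and an example with logarithmic advice would prove $\mathrm P\ne\mathrm{NP}$. Full access to $\mathrm{NP}^B$ is a different matter, since it suffices for a randomized algorithm to learn circuits for $B$ [10]; see also [1].

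Behind the example lies a finite problem. Identifying one of $N$ concepts can take $N-1$ membership queries. How many queries are needed, in each direction, merely to translate between the concept and some small set? The threshold turns out to be $N^{1/3}$. Slightly above it, sets of quasipolynomial size always suffice. At $N^{1/3-\varepsilon}$, exponential size can be necessary.

We then turn to learnable concepts. In [7] the polylogarithmic case is described by a density bound and the logarithmic case by a fixed pattern of lengths, and the reason for this difference is left open. We compute the optimal density for every well-behaved bound $f$ in this range. It is the sum of $f(m)/\log m$ over the lengths $m=2^{2^j}\le n$. An upper bound on density characterizes learnability exactly when this sum is within a constant factor of its last term. This happens for $\log^{1+\varepsilon}n$, and fails for $\log n$ times any fixed power of $\log\log n$.

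## 2. Preliminaries

### Complexity Theory

Words are binary and logarithms are in base 2. We identify a set with its characteristic function, and write $\triangle$ for symmetric difference and $\oplus$ for marked union. The *census* of $S$ is the function $n\mapsto|S^{\le n}|$. We call $S$ *exponentially dense* if its census is at least $2^{n^\varepsilon}$ for some $\varepsilon>0$ and all large $n$.

A tally set is a subset of $\{0\}^*$. Tally2 is the class of tally sets whose lengths are powers of 2, and $O(d)$-Tally is the class of tally sets with census $O(d(n))$.

Sets $A$ and $S$ are *equivalent relative to* $X$ if $A\in\mathrm P^{S\oplus X}$ and $S\in\mathrm P^{A\oplus X}$. For empty $X$ they are *equivalent*, or in the same *degree*. We write $\mathrm P_T(\mathcal C)$ for the sets reducible in polynomial time to a member of $\mathcal C$, and $E_T(\mathcal C)$ for those equivalent to one.

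A set $A$ is in Full-P$/O(f)$ if there are $B\in\mathrm P$ and advice words $w_n$ of length $O(f(n))$ such that $A(x)=B(\langle x,w_n\rangle)$ whenever $|x|\le n$. We write $K^X(y)$ for the plain Kolmogorov complexity of $y$ relative to $X$, with no time bound.

Throughout, $n_j=2^{2^j}$. The lengths in the interval $[n_j,n_{j+1})=[n_j,n_j^2)$ form *level* $j$.

We use two kinds of oracle machines, both clocked to run for $\max(n,2)^c$ steps for some integer $c$.

- A *bounded-error* machine is a quantum machine. It answers 1 if it accepts with probability at least $2/3$, and answers 0 if it accepts with probability at most $1/3$. Deterministic and randomized reductions are special cases.
- A *strong nondeterministic* machine is a pair $(M_0,M_1)$ of nondeterministic machines. It answers $e$ if $M_e$ accepts and $M_{1-e}$ does not.

A machine may fail to answer. Those that answer on all inputs with oracle $O$ define $\mathrm{BQP}^O$ and $\mathrm{NP}^O\cap\mathrm{coNP}^O$, respectively.

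A *weight* on a finite set is a nonnegative function, extended to subsets by summation. The only property of our machines that we need is that they have fractional certificates, in the spirit of [2].

**Lemma 1.** *Let $M$ be a machine of either kind that runs for at most $t$ steps on input $y$, and let $O$ be an oracle. If $M$ is strong nondeterministic, assume that $M^O$ answers on $y$. Then there are a bit $e$ and a weight $\mu$ on the words of length at most $t$, of total at most $576t^2$, such that $\mu(O\triangle O')\ge1$ whenever $M^{O'}$ answers $1-e$ on $y$.*

In particular, if $M^O$ answers, its answer is $e$. The quantum case is the hybrid argument of [9]. A proof is given in the appendix.

### Bounded Learning

Circuit expressions are regular expressions in which boolean circuits may occur as atoms. They can be evaluated in polynomial time. Fix an efficient universal machine $U$. A *bound* is a nondecreasing function $f$ with $f(n)\ge\log n$.

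A set $A$ is *$f$-easy* if, for some constant $c$ and each $n\ge2$, there is a word of length at most $cf(n)$ from which $U$ prints, within $n^c$ steps, a circuit expression agreeing with $A$ up to length $n$. Such a word is a *seed* for length $n$.

The class $\mathrm{Learn}^X(f)$ consists of the sets $A$ for which such seeds can be computed from $0^n$ in polynomial time, using membership queries to $A$ and the oracle $X$. We omit $X$ when it is empty. As in the characterizations of [7], the learner may depend on $A$ and may ask about words longer than $n$.

The usual simulation of machines by circuits turns $n$ and a polynomially long advice word $w_n$ into a seed of length $O(|w_n|+\log n)$, in polynomial time. We use this freely.

**Theorem 2.** [7]

*i/ The $\log$-easy sets are those of* Full-P$/O(\log n)$*, and all of them are in $\mathrm{Learn}^{\mathrm{SAT}}(\log)$.*

*ii/* $\mathrm{Learn}(\log)=E_T(\mathrm{Tally2})$.

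*iii/ For each integer $i\ge1$,* Full-P$/O(\log^{i+1}n)=\mathrm P_T(O(\log^i n)\text{-Tally})$ *and* $\mathrm{Learn}(\log^{i+1})=E_T(O(\log^i n)\text{-Tally})$.

## 3. Easy concepts with dense degrees

Let $H$ be a family of functions from a set $I$ of size $m$ to a set $F$ of size $q$. Suppose that $H$ is *$k$-wise independent*: the values of a uniformly chosen $p\in H$ at any $k$ distinct points are independent and uniform. Each pair $w=(a,b)\in I\times F$ defines a concept
$$C_w=\{p\in H: p(a)=b\}.$$
There are $N=mq$ such pairs. A function $p$ belongs to $C_w$ exactly when $w$ lies on its graph $\Gamma_p$.

Suppose each $C_w$ is translated into a set $S_w$. We compare $S_w$ with the set $S_*$ that the translation produces from the empty concept. Each word changes its membership for only a few pairs $w$. For $C_w(p)$ to be recoverable, some word must change for many pairs on $\Gamma_p$. By independence, one word can do this for only an exponentially small fraction of the functions $p$.

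**Lemma 3.** *Let $0<\delta\le1$ and $u,v\ge1$, and assume $m\ge4ku/\delta$ and $q\ge8uv/\delta$. Let $G\subseteq I\times F$ have at least $\delta N$ elements. Let $S_*$ and $S_w$, for $w\in G$, be subsets of a finite set $Z$. Suppose that:*

*(a) for each $z\in Z$ there is a weight $\mu_z$ on $H$, of total at most $v$, such that $\mu_z(C_w)\ge1$ whenever $w\in G$ and $z\in S_w\triangle S_*$;*

*(b) for each $p\in H$ there are a bit $e_p$ and a weight $\nu_p$ on $Z$, of total at most $u$, such that $\nu_p(S_w\triangle S_*)\ge1$ whenever $w\in G$ and $C_w(p)\ne e_p$.*

*Then $|S_w|\ge\delta2^{k-1}/N$ for some $w\in G$.*

*Proof.* Put $W_z=\{w\in G:z\in S_w\triangle S_*\}$. Each $p$ lies in $C_w$ for exactly $m$ pairs $w$, so (a) gives
$$|W_z|\le\sum_w\mu_z(C_w)\le vm.\tag{1}$$
Put $E_p=\{w\in G:C_w(p)\ne e_p\}$. Summing (b) over $w\in E_p$ gives
$$|E_p|\le\sum_z\nu_p(z)\,|W_z\cap E_p|\le u\max_z|W_z\cap E_p|.\tag{2}$$
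In particular $|E_p|\le uvm\le\delta N/8$. If $e_p$ were 1, then $E_p=G\setminus\Gamma_p$ would have at least $\delta N-m\ge7\delta N/8$ elements. Hence $e_p=0$ and $E_p=G\cap\Gamma_p$ for every $p$.

For uniform $p$, the number $|G\cap\Gamma_p|$ has mean $|G|/q\ge\delta m$ and never exceeds $m$. So it is at least $\delta m/2$ with probability at least $\delta/2$. Let $h=\delta m/(2u)$, and note that $h\ge2k$. Say that $z$ *serves* $p$ if $|W_z\cap\Gamma_p|\ge h$. By (2), at least a fraction $\delta/2$ of the functions are served by some word.

Fix $z$. We bound the fraction it serves by the standard moment method for limited independence [14]. Count the ordered $k$-tuples of distinct elements of $W_z\cap\Gamma_p$. A given tuple of distinct pairs lies on $\Gamma_p$ with probability $q^{-k}$ if its first coordinates are distinct, and with probability 0 otherwise. By (1), the expected count is at most
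$$(vm/q)^k\le(h/4)^k.$$
If $z$ serves $p$, the count is at least $(h-k+1)^k\ge(h/2)^k$. By Markov's inequality, $z$ serves at most a fraction $2^{-k}$ of $H$.

It follows that at least $\delta2^{k-1}$ words $z$ have $W_z\ne\emptyset$. Each of them belongs to some $S_w$. Indeed, if $z\notin S_*$, take $w\in W_z$. If $z\in S_*$, take $w\in G\setminus W_z$, which exists because $|W_z|\le\delta N/8$. There are at most $N$ sets $S_w$, so one of them has the claimed size. □

We now place one such concept on each level, using polynomials as the independent family.

**Theorem 4.** *Let $f$ be a bound with $f(n)/\log n\to\infty$, and let $X$ be any set. There is an $f$-easy set $A\in$* Full-P$/O(f)$ *such that, for every set $S$:*

*i/ If $A\in\mathrm{BQP}^{S\oplus X}$ and $S\in\mathrm{BQP}^{A\oplus X}$, then $S$ is exponentially dense. In particular, this holds for every $S$ equivalent to $A$ relative to $X$.*

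*ii/ If $A\in\mathrm{NP}^{S\oplus X}\cap\mathrm{coNP}^{S\oplus X}$ and $S\in\mathrm{NP}^{A\oplus X}\cap\mathrm{coNP}^{A\oplus X}$, then $|S^{\le n}|\ge2^{n^\varepsilon}$ for some $\varepsilon>0$ and infinitely many $n$.*

*Proof.* Choose a nondecreasing unbounded sequence $r_j$ of powers of 2 such that $1\le r_j\le2^j$, and $r_j\le f(n)/\log n$ for all $n\ge n_j$. For $j\ge4$ put
$$\ell_j=r_j2^j,\qquad k_j=n_j/\ell_j.$$
Then $k_j$ is an integer and $\ell_j\le\log^2n_j$. Let $F_j$ be the field with $2^{\ell_j}=n_j^{r_j}$ elements, represented by means of an irreducible binary polynomial of degree $\ell_j$. Read each word of length $n_j$ as the list of coefficients of a polynomial over $F_j$ of degree less than $k_j$. By interpolation, these polynomials form a $k_j$-wise independent family of functions from $F_j$ to $F_j$.

Let $\sigma=(\sigma_j)_{j\ge4}$ be a sequence with $\sigma_j\in F_j^2\cup\{\bot\}$. Define $A(\sigma)$ to be $C_{\sigma_j}$ at length $n_j$, where $C_\bot=\emptyset$, and to be empty at all other lengths.

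The advice for length $n$ lists $\sigma_j$ and the polynomial defining $F_j$, for all $j$ with $n_j\le n$. Membership is then decided by one polynomial evaluation. If $J$ is the last index listed, the advice has length $O(\ell_J)$, because $\ell_{j+1}\ge2\ell_j$. Moreover,
$$\ell_J\le r_J\log n\le\min(f(n),\log^2n).$$
Thus every $A(\sigma)$ is in Full-P$/O(f)$ and is $f$-easy.

Choose the $\sigma_j$ independently. For even $j$, let $\sigma_j$ be uniform in $F_j^2$. For odd $j$, let it be $\bot$ with probability $1/2$, and uniform in $F_j^2$ otherwise. We show that $A(\sigma)$ satisfies i/ and ii/ with probability 1. There are countably many machines, so it suffices to treat one pair $M,M'$ of the same kind, both with clock exponent $c$.

Call $\sigma$ *valid* if $M$ decides some set $S(\sigma)$ with oracle $A(\sigma)\oplus X$, and $M'$ decides $A(\sigma)$ with oracle $S(\sigma)\oplus X$. Call $\sigma$ *thin at $j$* if it is valid and $S(\sigma)$ has fewer than $2^{\sqrt{n_j}}$ words of length at most $n_j^c$. When all coordinates other than $j$ are fixed, write $\sigma^w$ for the sequence whose $j$th coordinate is $w$.

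*Claim. Let $j$ be sufficiently large in terms of $c$, and fix all other coordinates. In the strong nondeterministic case, assume that $\sigma^\bot$ is valid. Then $\sigma^w$ is thin at $j$ for less than a fraction $1/j^2$ of the pairs $w\in F_j^2$.*

Suppose otherwise, and let $G$ be the set of these pairs. Let $Z$ be the set of words of length at most $n_j^c$, and put $S_w=S(\sigma^w)\cap Z$ for $w\in G$.

For each $z\in Z$, apply Lemma 1 to $M$, the input $z$ and the oracle $A(\sigma^\bot)\oplus X$. Let $S_*$ consist of the words $z$ for which the resulting bit is 1. Since $A(\sigma^w)\triangle A(\sigma^\bot)=C_w$, restricting the resulting weights gives condition (a) of Lemma 3, with $v=576n_j^{2c^2}$.

For each word $p$ of length $n_j$, apply Lemma 1 to $M'$, the input $p$ and the oracle $S_*\oplus X$. On this input $M'$ can only ask about words in $Z$. In the strong nondeterministic case $S_*=S(\sigma^\bot)\cap Z$, so $M'$ answers, as Lemma 1 requires. In both cases $M'$ answers $C_w(p)$ with oracle $S_w\oplus X$, for every $w\in G$. This gives condition (b), with $u=576n_j^{2c}$.

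Take $\delta=1/j^2$, $k=k_j$ and $m=q=n_j^{r_j}$. As $r_j\to\infty$, the numerical hypotheses of Lemma 3 hold for large $j$. Hence some $w\in G$ has
$$|S_w|\ge2^{k_j-1-2\ell_j}/j^2\ge2^{\sqrt{n_j}},$$
where the last inequality holds for large $j$ because $\ell_j\le\log^2n_j$ and $k_j\ge n_j/\log^2n_j$. This contradicts thinness and proves the claim.

Consider bounded-error machines. For large even $j$, the claim shows that $\sigma$ is thin at $j$ with probability at most $1/j^2$. By the Borel–Cantelli lemma, almost surely this happens for only finitely many even $j$. Suppose such a $\sigma$ is valid. Given a large $n$, take the largest even $j$ with $n_j^c\le n$. Then $n<n_j^{4c}$, so
$$|S(\sigma)^{\le n}|\ge2^{\sqrt{n_j}}\ge2^{n^{1/(8c)}}.$$
This proves i/.

Consider now strong nondeterministic machines. Fix $j_0$, and let $E$ be the event that $\sigma$ is thin at every $j\ge j_0$. Let $j\ge j_0$ be large and odd, and condition on all other coordinates. If $\sigma^\bot$ is not valid, $E$ has conditional probability at most $1/2$. If it is valid, the claim bounds that probability by $1/2+1/(2j^2)$. In both cases it is at most $3/4$.

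Given $\eta>0$, choose an event $E'$ depending on finitely many coordinates with $\Pr[E\triangle E']\le\eta$. Using a large odd $j$ on which $E'$ does not depend, we obtain
$$\Pr[E]-\eta\le\Pr[E\cap E']\le\tfrac34\Pr[E']\le\tfrac34(\Pr[E]+\eta).$$
Thus $\Pr[E]\le7\eta$ for every $\eta>0$, and so $\Pr[E]=0$. Since $j_0$ was arbitrary, almost surely $\sigma$ fails to be thin at infinitely many $j$. For valid $\sigma$ this gives ii/, with $\varepsilon=1/(2c)$. □

The concept is a simple one. Evaluation at a point is linear over the two-element field, so each nonempty slice of $A$ is an affine subspace of codimension $\ell_j$.

The density cannot be improved to a bound with fixed $\varepsilon$. Any set $A$ is equivalent to its padded copy $\{x10^{|x|^c}:x\in A\}$, whose census is at most $2^{n^{1/c}+1}$.

Taking $f=\log^2$ and using Theorem 2 iii/, we see how far reducibility to thin tally sets is from equivalence.

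**Corollary 5.** *Some set in $\mathrm P_T(O(\log n)\text{-Tally})$ has only exponentially dense sets in its degree.*

We close this section by showing that Lemma 3 is nearly optimal. Let $\mathcal C$ be a class of subsets of a finite domain. A *$(u,v)$-encoding* assigns to each $C\in\mathcal C$ a subset $S_C$ of a finite set $Z$, subject to two requirements.

- For each $z\in Z$, a decision tree of depth at most $v$ computes $S_C(z)$ from queries to $C$.
- For each point $x$, a decision tree of depth at most $u$ computes $C(x)$ from queries to $S_C$.

The trees do not depend on $C$, and only queries are counted. The *size* of the encoding is $\max_C|S_C|$.

**Theorem 6.** *Let $k,u,v$ be positive integers, and let $N=32ku^2v$.*

*i/ Some class of $N$ concepts has no $(u,v)$-encoding of size less than $2^{k-1}/N$.*

*ii/ Every class of at most $N$ concepts has an $(O((u+\log v)\log N),\,v)$-encoding of size $2^{O(k\log^2N)}$.*

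*Proof.* For i/, let $H$ consist of all functions from a set of size $4ku$ to a set of size $8uv$, and take the concepts $C_w$. Given an encoding, let $S_*$ be the set computed by its trees on the empty concept. Let $\mu_z$ give weight 1 to each query made by the tree for $z$ in that computation. Let $e_p$ be the output of the tree for $p$ on $S_*$, and let $\nu_p$ give weight 1 to each of its queries. A tree can change its output only if one of these queries changes its answer. So Lemma 3 applies with $\delta=1$.

Part ii/ is proved in the appendix. □

In particular, $N^{1/3}\log^{O(1)}N$ queries in each direction always allow size $2^{O(\log^2N)}$. For fixed $0<\varepsilon<1/3$, a limit of $N^{1/3-\varepsilon}$ queries can force size $2^{\Omega(N^{3\varepsilon})}$.

## 4. The density of learnable concepts

Call a bound $f$ *admissible* if it is integer-valued, computable in time polynomial in $n$, and satisfies $f(n^2)=O(f(n))$. The last condition makes $f$ at most polylogarithmic. Up to constant factors, the admissible bounds include $\log^\alpha n\,(\log\log n)^\beta$ for rational $\alpha\ge1$ and $\beta\ge0$. Put
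$$\rho_j=f(n_j)/2^j,\qquad D_j=\rho_0+\dots+\rho_j,$$
and let $D_f(n)=D_j$ for $n$ on level $j$. We have $\rho_j\ge1$, $\rho_{j+1}=O(\rho_j)$ and $D_{j+1}=O(D_j)$. On level $j$, the ratio $f(n)/\log n$ is $\Theta(\rho_j)$.

We store information in the positions of tally words, as in [7, Lemma 12]. Let $b<n_j$. To *pack* a word of length $b2^j$ into level $j$, cut it into $b$ numbers $y_1,\dots,y_b\in[0,n_j)$, and take the tally words of lengths $in_j+y_i$. These $b$ lengths lie on level $j$ and determine the word.

**Proposition 7.** *Let $f$ be admissible. Every $f$-easy set $A$ is in $\mathrm P^T$ for some tally set $T$ of census $O(D_f)$. If $A\in\mathrm{Learn}^X(f)$, then $T$ can be chosen in $\mathrm P^{A\oplus X}$.*

*Proof.* Take a seed for length $n_j$, of length at most $c\rho_j2^j$. Extend it by a word in $10^*$ to length $b_j2^j$, where $b_j=\lceil c\rho_j\rceil+1$. For all $j$ from some $j_0$ on we have $b_j<n_j$, and we pack the result into level $j$ of $T$. The census of $T$ is $O(D_f)$.

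To decide $x$, take the least $j\ge j_0$ with $n_j\ge|x|$, read level $j$ of $T$, expand the seed and evaluate the expression. This takes polynomial time, since $n_{j+1}\le\max(|x|^4,n_{j_0+1})$. If the seeds are those produced by a learner, running it on $0^{n_j}$ decides level $j$ of $T$. □

This density is optimal even for one-way reductions to arbitrary sets. We describe a computation by the positions of its positively answered queries, in the spirit of [12].

**Theorem 8.** *Let $f$ be admissible and let $X$ be any set. There is a tally set $A\in\mathrm{Learn}(f)\cap{}$*Full-P$/O(f)$ *such that every $S$ with $A\in\mathrm P^{S\oplus X}$ satisfies $|S^{\le n}|\ge\varepsilon D_f(n)$, for some $\varepsilon>0$ and all large $n$.*

*Proof.* Choose an infinite binary sequence $\alpha$ with $K^X(\alpha_1\dots\alpha_m)\ge m/2$ for all large $m$. Almost every sequence has this property, by counting and the Borel–Cantelli lemma. Choose $j_0$ such that $f(n_j)<n_j$ for $j\ge j_0$. The *test words* of level $j\ge j_0$ are $0^{n_j+i}$ for $1\le i\le f(n_j)$. Put such a word in $A$ exactly when $\alpha_i=1$, and put nothing else in $A$.

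The first $f(n)$ bits of $\alpha$ are an advice word for length $n$. They can be read from $A$ on the first level $j\ge j_0$ with $n_j\ge n$. So $A$ belongs to both classes.

Suppose a deterministic polynomial-time machine decides $A$ with oracle $S\oplus X$. Run it on all test words in increasing order. For some integer $c$, the runs for level $i$ make at most $n_i^c$ queries in total, each of length at most $n_i^c$. Call a query to $S$ *new* if it is answered positively and has not been asked before. Let $g_i$ be the number of new queries in the runs for level $i$.

Given $X$, all runs through level $j$ can be reproduced from the positions of the new queries on each level. Indeed, any other query to $S$ is positive exactly when it repeats an earlier new one. A position on level $i$ takes $c2^i$ bits. With one flag bit per position and one end marker per level, we obtain a description of the first $f(n_j)$ bits of $\alpha$. Therefore, for large $j$,
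$$\tfrac12\rho_j2^j\le2c\sum_{i=j_0}^jg_i2^i+j+O(1).$$
Since $\rho_j\ge1$, it follows that $\rho_j\le8c\sum_{i=j_0}^jg_i2^{i-j}$ for large $j$. Summing over $j\le J$ gives
$$D_J\le16c\sum_{i=j_0}^Jg_i+O(1)\le16c\,|S^{\le n_J^c}|+O(1),$$
because the new queries are distinct members of $S$.

Given a large $n$, take the largest $J$ with $n_J^c\le n$. The level of $n$ is $J+O(1)$, so $D_f(n)=O(D_J)$. As $D_J\to\infty$, the theorem follows. □

For logarithmic $f$ we have $D_f(n)=\Theta(\log\log n)$. Together with Theorem 2 i/, this yields the other side of the threshold.

**Corollary 9.** *Every $\log$-easy set is equivalent, relative to* SAT*, to a tally set of census $O(\log\log n)$. For some $\log$-easy set, every set equivalent to it relative to* SAT *has census $\Omega(\log\log n)$.*

Thus Theorem 4 is false for $f=\log$ and $X=\mathrm{SAT}$. If $\mathrm P=\mathrm{NP}$, it is also false for $f=\log$ and empty $X$.

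## 5. Characterizations by density

We can now say for which admissible bounds Theorem 2 iii/ has an analogue.

**Theorem 10.** *For admissible $f$, the following are equivalent:*

*i/* Full-P$/O(f)=\mathrm P_T(O(d)\text{-Tally})$ *for some function $d$.*

*ii/* $\mathrm{Learn}(f)=E_T(O(d)\text{-Tally})$ *for some function $d$.*

*iii/* $D_f(n)=O(f(n)/\log n)$.

*When they hold, one can take $d(n)=f(n)/\log n$, and $f(n)\ge\log^{1+\varepsilon}n$ for some $\varepsilon>0$ and all large $n$.*

*Proof.* Assume iii/, and let $d(n)=f(n)/\log n$. Proposition 7 gives the inclusions from left to right in i/ and ii/. Conversely, let $A$ reduce in time $n^c$ to a tally set $T$ of census $O(d)$. The list of the lengths of the words in $T^{\le n^c}$ takes $O(f(n^c))=O(f(n))$ bits, and is an advice word for $A$. If also $T\in\mathrm P^A$, this list can be computed from membership queries. So i/ and ii/ hold.

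Now assume i/ or ii/. The set of Theorem 8, with $X$ empty, reduces to a set of census $O(d)$. Hence $D_f=O(d)$. Consequently every tally set of census $O(D_f)$ belongs to $O(d)$-Tally, and is therefore $f$-easy.

Suppose iii/ fails. Choose an infinite set of levels along which $D_j/\rho_j\to\infty$. By passing to a subset, we may assume that $D_j<n_j$ on these levels, and that $D_j$ at least doubles from each of them to the next. Into each chosen level $j$, pack a word $y_j$ of length $\lfloor D_j\rfloor2^j$ with $K(y_j)\ge|y_j|$. The resulting tally set has census at most $2D_f$, so it is $f$-easy. Its seed for length $n_{j+1}$, together with $j$, determines $y_j$. Thus
$$\lfloor D_j\rfloor2^j\le O(f(n_{j+1}))+O(\log j)=O(\rho_j2^j),$$
which contradicts the choice of levels.

Finally, iii/ gives $\rho_j\ge\gamma D_j$ for some $0<\gamma<1$, and hence $D_{j-1}\le(1-\gamma)D_j$. So $D_j$ and $\rho_j$ grow exponentially in $j$. Since $\log n=\Theta(2^j)$ on level $j$, the last assertion follows. □

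The following table gives orders of growth, for rational $\beta>0$ and $\alpha>1$.

| Seed length | Optimal census for learnable concepts | Characterized by an upper bound on census? |
|---|---|---|
| $\log n$ | $\log\log n$ | no |
| $\log n\,(\log\log n)^\beta$ | $(\log\log n)^{\beta+1}$ | no |
| $\log^\alpha n$ | $\log^{\alpha-1}n$ | yes |

This explains the difference observed in [7]. A census bound must pay for the seeds of all earlier levels. Another tally set can save that allowance and spend it on a single level, where each word carries more information. The result is still $f$-easy in every case only if the last level already accounts for a constant fraction of the allowance.

A two-sided condition on the census prevents such saving, and it does describe the logarithmic case.

**Proposition 11.** *$\mathrm{Learn}(\log)$ consists of the sets equivalent to a tally set whose census differs from $\log\log n$ by a bounded amount.*

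*Proof.* If $A\in\mathrm{Learn}(\log)$, the learned seed for length $n_j$ is shorter than $2^{j+e}$ for some constant $e$. Pad it to that length and pack it into level $j+e$. The resulting tally set has exactly one word on almost every level. It is equivalent to $A$ as in Proposition 7.

Conversely, a tally set with such a census has a bounded number of words on each level. Listing its lengths through level $j$ takes $\sum_{i\le j}O(2^i)=O(2^j)$ bits. So its part up to any fixed polynomial in $n$ has a list of $O(\log n)$ bits. For an equivalent set $A$, this list is an advice word that can be computed from membership queries. □

## 6. Appendix

*Proof of Lemma 1.* In the strong nondeterministic case, let $e$ be the answer with oracle $O$. Give weight 1 to each query on one accepting path of $M_e$. If the answer with $O'$ is $1-e$, that path no longer accepts, so one of its queries lies in $O\triangle O'$.

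In the bounded-error case, let $e=1$ exactly when the acceptance probability with $O$ exceeds $1/2$. Let $\pi_i$ be the distribution of the query register just before the $i$th query in the run with $O$. Put $\pi=\sum_i\pi_i$, a weight of total at most $t$.

Let $Y=O\triangle O'$. Replace $O$ by $O'$ one query at a time, starting from the last. The replacement at query $i$ moves the final state by at most $2\sqrt{\pi_i(Y)}$ in Euclidean norm. By the Cauchy–Schwarz inequality, the two final states are at distance at most $2\sqrt{t\pi(Y)}$. So the acceptance probabilities differ by at most $4\sqrt{t\pi(Y)}$. If $M^{O'}$ answers $1-e$, they differ by at least $1/6$, and then $576t\,\pi(Y)\ge1$. Take $\mu=576t\pi$. □

*Proof of Theorem 6 ii/.* We combine halving with a greedy choice of membership queries, two familiar devices in exact learning [4, 11]. For a nonempty $V\subseteq\mathcal C$ and a point $x$, let $\mathrm{maj}_V(x)$ be the majority value at $x$ among the concepts of $V$, with ties resolved as 0. Let $V_x$ be the set of concepts of $V$ that take the other value. Then $|V_x|\le|V|/2$.

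For each $V$, choose points $x_1,\dots,x_{uv}$, with repetitions allowed, so that each $V_{x_i}$ covers as many previously uncovered concepts as possible. Let $V^\circ$ be the set of concepts left uncovered. For any point $x$, each step covered at least $|V_x\cap V^\circ|$ new concepts. Therefore
$$|V_x\cap V^\circ|\le N/(uv)=32ku.\tag{3}$$
Next, for each nonempty $Y\subseteq V$ of size at most $k$ that is contained in some $V_x$, fix one such point $x_Y$. Call the points $x_i$ and $x_Y$ the *pivots* of $V$. There are at most $uv+N^k\le2N^k$ of them.

Declare $\mathcal C$ *reachable*. Whenever $V$ is reachable, $x$ is a pivot of $V$ and $V_x\neq\emptyset$, declare $V_x$ reachable. Each step at least halves the set, so there are $2^{O(k\log^2N)}$ reachable sets.

Let $Z$ consist of the pairs $(V,L)$ in which $V$ is reachable and $L$ is either a single pivot of $V$ or an interval of at most $v$ points of the list $x_1,\dots,x_{uv}$ for $V$. Then $|Z|\le2^{O(k\log^2N)}$. Define
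$$S_C=\{(V,L)\in Z: C(x)\ne\mathrm{maj}_V(x)\text{ for some }x\in L\}.$$
Each bit of $S_C$ is computed with at most $v$ queries to $C$.

To compute $C(x)$ from $S_C$, maintain a reachable set $V$ containing $C$, starting with $\mathcal C$. Each round proceeds as follows.

1. Split $x_1,\dots,x_{uv}$ into $u$ intervals $L$ of length $v$, and ask about each pair $(V,L)$. If an answer is positive, binary search finds, with $\lceil\log v\rceil$ further queries, a pivot $x_i$ with $C\in V_{x_i}$. Start a new round with $V_{x_i}$.
2. Otherwise $C\in V^\circ$. By (3), split $V_x\cap V^\circ$ into at most $32u$ nonempty sets $Y$ of size at most $k$. Ask about each pair $(V,x_Y)$. If an answer is positive, then $C\in V_{x_Y}$. Start a new round with that set.
3. Otherwise $C$ belongs to none of the sets $Y$, since $Y\subseteq V_{x_Y}$. Hence $C\notin V_x$. Output $\mathrm{maj}_V(x)$.

A round makes at most $33u+\lceil\log v\rceil$ queries, and there are at most $1+\log N$ rounds. □
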